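# Convergence of the Iterates of a Filter and Nonmonotone Adaptive Trust Region Line Search Method on Kurdyka–Łojasiewicz Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Qu, Ding and Wang proved that $\liminf\|g_k\|=0$ for a filter and nonmonotone trust region line search method with radius $\|g_k\|^\gamma$ and uniformly bounded Hessian approximations. We determine when the iterates themselves converge. We use the radius $(1+p_k)^{-\beta}\|g_k\|^\gamma$, where $p_k$ counts the iterations with a small reduction; $\beta=0$ gives the original radius. We assume that the gradient is locally Lipschitz, the iterates are bounded, the nonmonotone weights stay away from one, and the line search does not extrapolate. For $\beta>1$ and a Kurdyka–Łojasiewicz objective, the iterates have finite length for arbitrary matrices, and their limit is stationary under Powell's growth condition. In particular, the cautious BFGS version converges to a single stationary point on every real analytic function with bounded level sets, with no boundedness assumption on its matrices. With exact subproblem solutions, this convergence is superlinear if the Hessian at the limit is positive definite. For bounded matrices and Łojasiewicz exponent $\theta$, convergence is guaranteed exactly when $(1-\beta)(2\theta-1)<\gamma\theta$. Examples with specially chosen matrices show that the conditions on the radius are sharp.

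**Keywords:** unconstrained optimization; adaptive trust region; nonmonotone line search; filter; cautious BFGS; Kurdyka–Łojasiewicz inequality

## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ has a locally Lipschitz gradient and need not be convex. Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Norms are Euclidean for vectors and spectral for matrices. A trust region method obtains a trial step $d_k$ from

$$\min_{\|d\|\le\Delta_k} m_k(d)=g_k^Td+\tfrac12 d^TB_kd, \tag{2}$$

where $B_k$ is symmetric. Nocedal and Yuan [2] proposed searching along a rejected step instead of solving (2) again.

Nonmonotone methods compare a trial value with recent function values. Following Grippo et al. [3] and Ahookhosh et al. [4], let

$$F_k=\max_{0\le j\le N_k}f_{k-j},\qquad R_k=\eta_kF_k+(1-\eta_k)f_k, \tag{3}$$

where $N_0=0$, $0\le N_k\le\min\{N_{k-1}+1,N\}$ and $0\le\eta_k\le\eta_{\max}$. Qu, Ding and Wang [1] used $R_k$ in the Goldstein-type conditions

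$$f(x_k+\alpha d_k)\le R_k+c_1\alpha g_k^Td_k, \tag{4}$$

$$f(x_k+\alpha d_k)\ge R_k+c_2\alpha g_k^Td_k, \tag{5}$$

and in the ratio

$$\hat\rho_k=\frac{R_k-f(x_k+d_k)}{F_k-f_k-m_k(d_k)}. \tag{6}$$

They combined these with the filter of Gould, Sainvitu and Toint [5]. The filter $\mathcal F$ is a list of gradients. A point with gradient $g$ is *acceptable* if, for every $g_l\in\mathcal F$, some component $j$ satisfies

$$|g^j|\le|g_l^j|-\gamma_g\|g_l\|. \tag{7}$$

The radius in [1] is $c^p\|g_k\|^\gamma$ with $0<\gamma<1$. Since $p$ is reset to zero after every iteration, the radius actually used is $\|g_k\|^\gamma$. The matrices are computed by the cautious BFGS (CBFGS) formula of Li and Fukushima [6]:

$$B_{k+1}=\begin{cases}B_k-\dfrac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\dfrac{y_ky_k^T}{y_k^Ts_k}, & y_k^Ts_k\ge\varepsilon\|g_k\|^\nu\|s_k\|^2,\\[2mm] B_k, & \text{otherwise},\end{cases} \tag{8}$$

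where $\varepsilon,\nu>0$ and $B_0$ is positive definite.

The main theorem of [1] gives $\liminf\|g_k\|=0$ when $\{B_k\}$ is bounded. Its superlinear convergence theorem assumes, in addition, that the iterates converge, that the trust region constraint is inactive, and that the Dennis–Moré condition holds.

More is known about gradient norms. Powell [7] proved $\liminf\|g_k\|=0$ for trust region methods under

$$\sum_k\frac1{M_k}=\infty,\qquad M_k=1+\max_{j\le k}\|B_j\|. \tag{9}$$

Grapiglia et al. [8] and Rieussec and Bastin [9] extended this to large classes of radius rules, and [9] also gives $\lim\|g_k\|=0$ for bounded matrices. For the CBFGS line search method, [6] gives $\liminf\|g_k\|=0$. Mannel [10] obtained stationarity of all cluster points for a modified limited memory method. None of these statements implies that $\{x_k\}$ converges.

The usual tool for that question is the Kurdyka–Łojasiewicz (KL) inequality. The function $f$ has the *KL property* at $\bar x$ if

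$$\varphi'\big(f(x)-f(\bar x)\big)\,\|\nabla f(x)\|\ge1 \tag{10}$$

for all $x$ near $\bar x$ with $0<f(x)-f(\bar x)<\zeta$. Here $\zeta>0$, and $\varphi$ is continuous and concave on $[0,\zeta)$, with $\varphi(0)=0$ and a continuous positive derivative on $(0,\zeta)$. The property holds *with exponent* $\theta\in[\frac12,1)$ if one can take $\varphi(t)=Ct^{1-\theta}$. A real analytic function has the property at each point with some exponent [11]. Every $C^1$ function definable in an o-minimal structure, in particular every semialgebraic one, has the KL property [12].

The closest earlier work is that of Absil, Mahony and Andrews [13]. They proved convergence of bounded descent sequences on analytic functions under the condition

$$f_k-f_{k+1}\ge c\|g_k\|\|s_k\|. \tag{11}$$

For trust region methods they secure (11) through additional hypotheses, such as a uniform bound on the condition number of $B_k$. Related KL analyses cover line search and trust region methods [14], abstract descent methods [15] and nonmonotone methods [16]. They also rely on conditions tying the step length to the gradient or to the reduction. Boundedness of $\{B_k\}$ does not imply (11), and we know of no such bound for the matrices (8) on nonconvex functions.

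In this paper we do not assume (11). We count the iterations at which a version of it fails and use the count $p_k$ in the radius

$$\Delta_k=(1+p_k)^{-\beta}\|g_k\|^\gamma,\qquad\beta\ge0. \tag{12}$$

Safeguards based on summable sequences are known in other settings, for example in Anderson acceleration [17]. Here the safeguard has to preserve both stationarity of the limit and superlinear convergence.

For bounded runs of the algorithm in Section 2, which has $\eta_{\max}<1$ and step lengths $\alpha_k\le1$, we prove the following.

| Matrices | Objective | Convergence to a stationary point is guaranteed if and only if |
|---|---|---|
| satisfy (9) | KL | $\beta>1$ |
| bounded | KL | $\beta+\gamma>1$ |
| bounded | exponent $\theta$ | $(1-\beta)(2\theta-1)<\gamma\theta$ |

The positive part of the first row also covers the update (8). To our knowledge, it is the first proof that the iterates of a full-memory BFGS trust region method converge on general analytic functions without assumed bounds on the matrices. For the radius of [1], the last row reads $\gamma>2-1/\theta$.

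Section 2 states the algorithm. Section 3 proves global and superlinear convergence. Section 4 shows that the conditions are sharp, and Section 5 concludes.

## 2. The New Algorithm

**Algorithm 1.** A filter and nonmonotone adaptive trust region line search method with a counter.

**Step 0.** Choose $x_0$, a symmetric matrix $B_0$, an integer $N\ge0$, and constants $\gamma,\mu_1\in(0,1)$, $\beta\ge0$, $\tau\in(0,\frac12]$, $\mu_2\in(0,\tau/2]$, $c_1\in(0,\frac12)$, $c_2\in(c_1,1)$, $\gamma_g\in(0,1/\sqrt n)$ and $\eta_{\max}\in[0,1)$. Set $\mathcal F=\emptyset$, $p_0=0$ and $k=0$.

**Step 1.** Stop if $g_k=0$.

**Step 2.** Define $\Delta_k$ by (12). Find $d_k$ with $\|d_k\|\le\Delta_k$ and

$$\min\{-m_k(d_k),\,-g_k^Td_k\}\ge\tau\|g_k\|\min\{\Delta_k,\ \|g_k\|/\|B_k\|\}. \tag{13}$$

**Step 3.** Compute $R_k$ and $\hat\rho_k$ from (3) and (6).

**Step 4.** Apply the first rule that fits, and set $x_{k+1}=x_k+\alpha_kd_k$.

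- (a) If $\hat\rho_k\ge\mu_1$, set $\alpha_k=1$.
- (b) If $\hat\rho_k>0$ and $x_k+d_k$ is acceptable, set $\alpha_k=1$ and add $\nabla f(x_k+d_k)$ to $\mathcal F$.
- (c) If (4) holds with $\alpha=1$, set $\alpha_k=1$.
- (d) Otherwise, find $\alpha_k\in(0,1)$ satisfying (4) and (5).

**Step 5.** If

$$R_k-f_{k+1}\ge\mu_2\|g_k\|\Delta_k, \tag{14}$$

set $p_{k+1}=p_k$. Otherwise set $p_{k+1}=p_k+1$. Choose a symmetric $B_{k+1}$, increase $k$, and return to Step 1.

Condition (13), the requirement $\hat\rho_k>0$ in rule (b), and the margin (7) are those used in the convergence proof of [1]. We do not delete filter entries. Apart from the counter, there are two restrictions relative to [1]: $\eta_{\max}<1$ and $\alpha_k\le1$. Remark 4 shows that the second cannot be dropped.

We consider runs that do not stop, so $g_k\neq0$ for all $k$. Each result states which of the following assumptions it uses.

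**Assumption 1.** *The sequence $\{x_k\}$ is bounded.*

**Assumption 2.** *If $\inf_k\|g_k\|>0$, then (9) holds.*

**Assumption 3.** *The function $f$ has the KL property at every cluster point of $\{x_k\}$.*

Under Assumption 1, the gradients and the radii are bounded. All points $x_k$ and $x_k+d_k$ then lie in a compact convex set, on which $\nabla f$ has a Lipschitz constant $L\ge1$.

**Remark 1.** The algorithm is well defined. The Cauchy point satisfies (13), and so does the exact solution of (2) when $B_k$ is positive definite [18, Section 6.3]. In rule (d), the function $f(x_k+\alpha d_k)-R_k-c_1\alpha g_k^Td_k$ is negative for small $\alpha>0$ and positive at $\alpha=1$. Any of its zeros in $(0,1)$ satisfies (4) and (5).

**Remark 2.** Under Assumption 1, the update (8) satisfies Assumption 2. It preserves positive definiteness, and if $\|g_k\|\ge g_{\min}>0$ for all $k$, then

$$\|B_{k+1}\|\le\|B_k\|+\frac{L^2}{\varepsilon g_{\min}^\nu}.$$

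Thus $M_k=O(k)$.

## 3. Convergence Analysis

Put $\delta_k=R_k-f_{k+1}$ and $\omega_k=(1+p_k)^{-\beta}$. Let $\mathcal A$ be the set of iterations that use rule (b). Let $\mathcal P$ be the set of iterations that satisfy (14), and let $\mathcal U$ be its complement. The values $p_k$, $k\in\mathcal U$, are distinct. The letters $c$ and $C$ denote positive constants that may depend on the run, but not on the iteration or on the level index $i$ introduced below.

**Lemma 1.** *We have $\delta_k>0$, and $\{F_k\}$ is nonincreasing. With $c_0=(1-\eta_{\max})^N$,*

$$F_k-F_{k+N+1}\ge c_0(F_k-f_{k+1})\ge c_0\delta_k. \tag{15}$$

*In particular, Assumption 1 holds if $\{x:f(x)\le f_0\}$ is bounded. Under Assumption 1, $F_k$ and $f_k$ have a common limit $f^*$, $F_k>f^*$ for all $k$, and $\sum_k\delta_k<\infty$.*

**Proof.** The denominator in (6) is positive by (13), so each rule in Step 4 gives $\delta_k>0$. Hence $f_{k+1}<R_k\le F_k$. Since $N_{k+1}\le N_k+1$, we get $F_{k+1}\le\max\{F_k,f_{k+1}\}=F_k$.

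For $j>k$, we have $f_{j+1}\le\eta_jF_k+(1-\eta_j)f_j$, and therefore

$$F_k-f_{j+1}\ge(1-\eta_{\max})(F_k-f_j).$$

Thus each of $f_{k+1},\dots,f_{k+N+1}$ is at most $F_k-c_0(F_k-f_{k+1})$. This proves (15). Under Assumption 1, $F_k$ is bounded below, and the remaining claims follow from (15) and its sum over $k$. □

**Lemma 2.** *Under Assumption 1, every $k\in\mathcal U$ satisfies*

$$\Delta_k>\frac{\tau\|g_k\|}{LM_k},\qquad \min\{-m_k(d_k),-g_k^Td_k\}\ge\frac{\tau^2\|g_k\|^2}{LM_k}. \tag{16}$$

**Proof.** Suppose that $\Delta_k\le\tau\|g_k\|/(LM_k)$. Then (13) gives $-g_k^Td_k\ge\tau\|g_k\|\Delta_k\ge L\Delta_k^2$, so

$$f(x_k+d_k)\le f_k+g_k^Td_k+\tfrac L2\Delta_k^2\le f_k+\tfrac12g_k^Td_k.$$

Thus (4) holds with $\alpha=1$, and $\alpha_k=1$ whichever rule is used. It follows that $\delta_k\ge\frac\tau2\|g_k\|\Delta_k$, so $k\in\mathcal P$. This proves the first inequality. The second follows from it and (13). □

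**Lemma 3.** *Under Assumption 1, the numbers $Z_k=\|g_k\|^{1+1/\gamma}$ satisfy*

$$|Z_{k+1}-Z_k|\le C\|g_k\|\Delta_k. \tag{17}$$

*Moreover, $\Delta_{k+1}\le C\Delta_k^\gamma$ for all $k$, and $\Delta_k\le C\delta_k^{\gamma/(1+\gamma)}$ for $k\in\mathcal P$.*

**Proof.** We have $\|g_{k+1}-g_k\|\le L\Delta_k$ and $\|g_k\|+L\Delta_k\le C\|g_k\|^\gamma$. The mean value theorem gives (17). Next,

$$\Delta_{k+1}\le\omega_k(\|g_k\|+L\Delta_k)^\gamma\le\Delta_k+L^\gamma\Delta_k^\gamma\le C\Delta_k^\gamma .$$

Finally, $\Delta_k^{1+1/\gamma}\le\|g_k\|\Delta_k\le\delta_k/\mu_2$ for $k\in\mathcal P$. □

The values $f_k$ need not decrease and may even lie below $f^*$, so (10) cannot be applied at every iterate. We therefore group the iterations by the size of $F_k-f^*$. For an integer $i$, put

$$t_i=2^{-i},\qquad I_i=\{k:\ t_i/2<F_k-f^*\le t_i\}.$$

These *levels* are finite sets of consecutive integers, and they partition the iterations. We call $k\in I_i$ *regular* if $\min\{f_k,f_{k+1}\}\ge f^*+t_i/4$. Only finitely many iterations belong to levels below a given index, so in questions of summability we may take $i$ large.

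**Lemma 4.** *Under Assumption 1, $\sum_{k\in I_i}\delta_k\le Ct_i$, and $I_i$ contains at most $C$ irregular iterations. If Assumption 3 also holds, there are numbers $\lambda_i$, defined for large $i$, such that*

$$\min\{\|g_k\|,\|g_{k+1}\|\}\ge\lambda_i\ge ct_i\quad\text{for regular }k\in I_i,\qquad\sum_i\frac{t_i}{\lambda_i}<\infty. \tag{18}$$

*If the KL property holds with exponent $\theta$ at every cluster point, one can take $\lambda_i=ct_i^\theta$.*

**Proof.** Summing (15) from the first element of $I_i$ gives

$$\sum_{k\in I_i}\delta_k\le\sum_{k\in I_i}(F_k-f_{k+1})\le(N+1)t_i/c_0.$$

If $k\in I_i$ and $f_{k+1}<f^*+t_i/4$, the corresponding term of the middle sum exceeds $t_i/4$. There are at most $4(N+1)/c_0$ such indices. Every other irregular index is the successor of one of them or is the first element of $I_i$.

The set $\Gamma$ of cluster points is compact, and $f=f^*$ on $\Gamma$. As in [19, Lemma 6], cover $\Gamma$ by finitely many neighborhoods on which (10) holds, and add the corresponding functions $\varphi$. This gives one $\varphi$ that is valid on a neighborhood of $\Gamma$, and this neighborhood contains $x_k$ for all large $k$.

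For regular $k\in I_i$, both $f_k-f^*$ and $f_{k+1}-f^*$ lie in $[t_i/4,t_i]$. Since $\varphi'$ is nonincreasing, both gradient norms are at least $\lambda_i:=1/\varphi'(t_i/4)$ when $i$ is large. Concavity gives

$$\frac{t_i}{\lambda_i}\le8\,[\varphi(t_i/4)-\varphi(t_i/8)].$$

The right side is bounded and has a telescoping sum, which proves (18). The last claim follows by taking $\varphi(t)=Ct^{1-\theta}$. □

**Lemma 5.** *Under Assumptions 1 and 3, $\sum_{k\in\mathcal P}\Delta_k<\infty$ for every $\beta\ge0$.*

**Proof.** For regular $k\in\mathcal P\cap I_i$, (14) gives $\Delta_k\le\delta_k/(\mu_2\lambda_i)$. These terms contribute at most $Ct_i/\lambda_i$. By Lemmas 3 and 4, the irregular terms contribute at most $Ct_i^{\gamma/(1+\gamma)}$. Both bounds are summable in $i$. □

We can now prove the first main result.

**Theorem 1 (Global Convergence).** *Suppose that Assumption 1 holds and $\beta>1$.*

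*(i) If Assumption 2 holds, then $\lim_{k\to\infty}\|g_k\|=0$.*

*(ii) If Assumption 3 holds, then $\sum_k\|x_{k+1}-x_k\|<\infty$, for any choice of the matrices $B_k$.*

*If both hold, then $\{x_k\}$ converges to a stationary point of $f$.*

**Proof.** Since the values $p_k$, $k\in\mathcal U$, are distinct,

$$\sum_{k\in\mathcal U}\Delta_k\le C\sum_{p\ge0}(1+p)^{-\beta}<\infty. \tag{19}$$

Together with Lemma 5 and $\|s_k\|\le\Delta_k$, this proves (ii).

For (i), combine (19), (14) and $\sum\delta_k<\infty$ to obtain

$$\sum_k\|g_k\|\Delta_k<\infty. \tag{20}$$

By (17), the sequence $Z_k$ converges. Suppose that its limit is positive. Then $\|g_k\|\ge g_{\min}>0$ for all $k$, and (20) gives $\sum_k\omega_k<\infty$.

If $k\in\mathcal U$, Lemma 2 gives

$$\omega_{k+1}\ge2^{-\beta}\omega_k\ge\frac{2^{-\beta}\tau g_{\min}^{1-\gamma}}{LM_k}.$$

If $k\in\mathcal P$, then $\omega_{k+1}=\omega_k$. Since $M_k$ is nondecreasing, induction yields $\omega_k\ge c/M_k$ for all $k$. Hence $\sum1/M_k<\infty$, contrary to Assumption 2. □

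**Corollary 1.** *Let $f$ be real analytic, or $C^2$ and definable in an o-minimal structure, and let $\{x:f(x)\le f_0\}$ be bounded. Use $\beta>1$ and the update (8), with any $\varepsilon,\nu>0$ and any positive definite $B_0$. Then Algorithm 1 either stops at a stationary point or converges to one along a path of finite length.*

**Proof.** Assumptions 1, 2 and 3 follow from Lemma 1, Remark 2 and [11,12], respectively. □

We next treat bounded matrices and all $\beta\ge0$, including the radius of [1]. Now (19) is unavailable, and filter steps have to be controlled separately.

**Lemma 6.** *Under Assumption 1, $\sum_{k\in\mathcal A}\|g_{k+1}\|^\gamma<\infty$. For $0<t\le1$, at most $C(1+\log(1/t))$ indices $k\in\mathcal A$ have $\|g_{k+1}\|\ge t$.*

**Proof.** By (7), two filter entries with norms in $(r,2r]$ are more than $\gamma_gr$ apart. Comparing volumes shows that there are at most $(1+4/\gamma_g)^n$ such entries. Since the gradients are bounded, both claims follow by summing over dyadic values of $r$. □

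**Lemma 7.** *Suppose that Assumption 1 holds and $\{B_k\}$ is bounded. Then*

$$\alpha_k\le C\delta_k/\|g_k\|^2\qquad(k\in\mathcal U\setminus\mathcal A), \tag{21}$$

$$\Delta_k\le C\delta_k^{\gamma/4},\qquad\Delta_{k+1}\le C\delta_k^{\gamma^2/4}\qquad(k\notin\mathcal A). \tag{22}$$

**Proof.** Let $k\in\mathcal U\setminus\mathcal A$. Rule (a) gives $\delta_k\ge-\mu_1m_k(d_k)$, and rules (c) and (d) give $\delta_k\ge-c_1\alpha_kg_k^Td_k$. By (16), $\delta_k\ge c\alpha_k\|g_k\|^2$, which is (21).

If $\alpha_k<1$, then (5), $R_k\ge f_k$ and the Lipschitz bound give

$$\alpha_k\ge\frac{2(1-c_2)|g_k^Td_k|}{L\|d_k\|^2}\ge c\|g_k\|^2.$$

After decreasing $c$, the bound $\alpha_k\ge c\|g_k\|^2$ also holds when $\alpha_k=1$. Thus $\delta_k\ge c\|g_k\|^4$, and $\Delta_k\le\|g_k\|^\gamma\le C\delta_k^{\gamma/4}$.

For $k\in\mathcal P$, the first bound in (22) follows from Lemma 3, since $\delta_k$ is bounded. The second bound follows from $\Delta_{k+1}\le C\Delta_k^\gamma$. □

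**Theorem 2 (Bounded Matrices).** *Suppose that Assumption 1 holds, $\{B_k\}$ is bounded and $\beta\ge0$. Then $\lim\|g_k\|=0$. Moreover, $\sum_k\|s_k\|<\infty$, and so $\{x_k\}$ converges to a stationary point, in each of the following cases:*

*(i) Assumption 3 holds and $\beta+\gamma>1$;*

*(ii) the KL property holds with exponent $\theta\in[\frac12,1)$ at every cluster point, and*

$$(1-\beta)(2\theta-1)<\gamma\theta. \tag{23}$$

**Proof.** For $k\notin\mathcal A$, we can bound $\Delta_{k+1}$ by (22). For $k\in\mathcal A$, we have $\Delta_{k+1}\le\|g_{k+1}\|^\gamma$. Lemmas 1 and 6 therefore give $\Delta_k\to0$.

If $\mathcal U$ is finite, then $\omega_k$ is eventually constant, so $g_k\to0$. Otherwise, (16) shows that $g_k\to0$ along $\mathcal U$. For any $k$, let $j\ge k$ be the first index in $\mathcal U$. By (17) and (14),

$$Z_k\le Z_j+C\sum_{l\ge k}\delta_l,$$

and the right side tends to zero as $k\to\infty$. This proves the first claim.

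In cases (i) and (ii), Lemma 5 bounds the total length of the steps in $\mathcal P$. Two kinds of steps remain.

*Case 1: Filter steps.* The steps with $k\in\mathcal A$ and $k-1\in\mathcal A$ have finite total length by Lemma 6.

A regular $k\in\mathcal A\cap I_i$ has $\|g_{k+1}\|\ge ct_i$. Lemmas 4 and 6 therefore give $|\mathcal A\cap I_i|\le Ci$ for large $i$. Hence at most $Ci+1$ indices $k\in\mathcal A$ have $k-1\in I_i\setminus\mathcal A$. By (22), each of them has $\Delta_k\le Ct_i^{\gamma^2/4}$. Since $\sum_i i\,t_i^{\gamma^2/4}<\infty$, the filter steps have finite total length.

*Case 2: Steps in $\mathcal U\setminus\mathcal A$.* By (22) and Lemma 4, the irregular steps in $I_i$ contribute at most $Ct_i^{\gamma/4}$, which is summable.

Fix $\sigma\in[\gamma/2,1]$. From $\alpha_k\le1$ and (21), we get $\alpha_k\le C(\delta_k/\|g_k\|^2)^\sigma$. For a regular $k\in I_i$, it follows that

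$$\|s_k\|\le\alpha_k\omega_k\|g_k\|^\gamma\le C\omega_k\delta_k^\sigma\|g_k\|^{\gamma-2\sigma}\le C\omega_kz_k^\sigma,\qquad z_k:=\delta_k\lambda_i^{\gamma/\sigma-2}.$$

Lemma 4 gives

$$\sum_kz_k\le C\sum_it_i\lambda_i^{\gamma/\sigma-2}. \tag{24}$$

Suppose that (24) is finite. If $\sigma=1$, then $\sum\omega_kz_k^\sigma<\infty$ because $\omega_k\le1$. If $1-\beta<\sigma<1$, the same conclusion follows from Hölder's inequality, since

$$\sum_{k\in\mathcal U}\omega_k^{1/(1-\sigma)}\le\sum_{p\ge0}(1+p)^{-\beta/(1-\sigma)}<\infty .$$

It remains to choose $\sigma$. In case (i), take $\sigma=\gamma$; then (24) is finite by (18). In case (ii), we have $\lambda_i=ct_i^\theta$, so (24) is finite when $\sigma(2\theta-1)<\gamma\theta$. If $\beta=0$, condition (23) allows $\sigma=1$. If $\beta>0$, this strict inequality holds at both $1-\beta$ and $\gamma/2$, and we take $\sigma<1$ slightly larger than their maximum. □

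**Remark 3.** For bounded matrices and $\beta>1$, the counter preserves the usual $O(\epsilon^{-2})$ iteration bound. Let $0<\epsilon\le1$, and consider the iterations before $\|g_k\|\le\epsilon$ first occurs. Lemma 2 gives $\omega_k\ge c\epsilon^{1-\gamma}$ for all of them. Hence $O(\epsilon^{-(1-\gamma)/\beta})$ of them lie in $\mathcal U$. Each of the others has $\delta_k\ge c\epsilon^2$, and $\sum\delta_k<\infty$.

We now show that the shrinking factor in (12) does not obstruct fast local convergence. The proof uses the trace–determinant function of Byrd and Nocedal [20]. We let its reference matrix move with the iterates, so that finite length suffices and no preliminary rate of convergence is needed.

**Theorem 3 (Superlinear Convergence).** *Suppose that Assumption 1 holds, $\beta>1$, the matrices are given by (8), and $d_k$ solves (2) exactly. Let $x^*$ be a cluster point near which $\nabla^2f$ exists and is Lipschitz continuous, with $\nabla^2f(x^*)$ positive definite. Then $x_k\to x^*$ Q-superlinearly, and $s_k=-B_k^{-1}g_k$ for all large $k$.*

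**Proof.** By Remark 2 and Theorem 1(i), $g_k\to0$, and hence $s_k\to0$. The cluster set is therefore connected and consists of stationary points. Since $x^*$ is an isolated stationary point, $x_k\to x^*$. Near $x^*$, the quantities $\|\nabla f(x)\|^2$, $f(x)-f^*$ and $\|x-x^*\|^2$ are comparable. Thus Assumption 3 holds, and $\sum\|s_k\|<\infty$ by Theorem 1(ii).

From now on, $k$ is large. Since $y_k^Ts_k\ge c\|s_k\|^2$ and $g_k\to0$, no update is skipped. Put

$$H_k=\nabla^2f(x_k),\quad\tilde B=H_k^{-1/2}B_kH_k^{-1/2},\quad\tilde s=H_k^{1/2}s_k,\quad\tilde y=H_k^{-1/2}y_k,$$

$$q_k=\frac{\tilde s^T\tilde B\tilde s}{\|\tilde s\|^2},\qquad w_k=\frac{\|\tilde B\tilde s\|^2}{\tilde s^T\tilde B\tilde s}\ge q_k,\qquad b_k=w_k-1-\log q_k\ge0.$$

Define $\Phi(H,B)=\operatorname{tr}(H^{-1}B)-\log\det(H^{-1}B)\ge n$ and $\Phi_k=\Phi(H_k,B_k)$. We have $\|\tilde y-\tilde s\|\le C\|s_k\|\|\tilde s\|$. The trace and determinant formulas for the BFGS update give

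$$\Phi(H_k,B_{k+1})=\Phi_k-w_k+\log q_k+\frac{\|\tilde y\|^2}{\tilde y^T\tilde s}-\log\frac{\tilde y^T\tilde s}{\|\tilde s\|^2}\le\Phi_k-b_k+C\|s_k\|.$$

Also $\|H_{k+1}-H_k\|\le C\|s_k\|$ and $\operatorname{tr}(H^{-1}B)\le2\Phi(H,B)$, so $\Phi_{k+1}\le(1+C\|s_k\|)\Phi(H_k,B_{k+1})$. Consequently,

$$\Phi_{k+1}\le(1+C\|s_k\|)\Phi_k-b_k.$$

It follows that $\Phi_k$ is bounded and $\sum b_k<\infty$. Thus $B_k$ and $B_k^{-1}$ are bounded. Since $b_k=(w_k-q_k)+(q_k-1-\log q_k)$, both $q_k$ and $w_k$ tend to one. Therefore

$$\frac{\|(\tilde B-I)\tilde s\|^2}{\|\tilde s\|^2}=w_kq_k-2q_k+1\to0.$$

As $s_k$ is parallel to $d_k$, this gives

$$\|(B_k-H_k)d_k\|=o(\|d_k\|). \tag{25}$$

An exact solution of (2) satisfies $-g_k^Td_k\ge d_k^TB_kd_k\ge c\|d_k\|^2$. By (25),

$$f(x_k+d_k)-f_k=g_k^Td_k+\tfrac12d_k^TB_kd_k+o(\|d_k\|^2)\le c_1g_k^Td_k.$$

Hence $\alpha_k=1$, and $f_k$ decreases. For $k\in\mathcal U$, (16) now gives $f_k-f_{k+1}\ge c\|g_k\|^2\ge c(f_k-f^*)$. Thus $\|g_k\|\le C\varrho^{\,p_k}$ for some $\varrho<1$.

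Whether or not $p_k$ is bounded, we obtain

$$\|g_k\|/\Delta_k=(1+p_k)^\beta\|g_k\|^{1-\gamma}\to0.$$

The step $-B_k^{-1}g_k$ is therefore feasible and equals $d_k$. Finally, (25) gives

$$g_{k+1}=(H_k-B_k)d_k+O(\|d_k\|^2)=o(\|g_k\|),$$

which is Q-superlinear convergence. □

## 4. Examples of Nonconvergence

The examples are in two variables $x=(u,v)$. They rest on one observation. If $g^Td<0$, then

$$B=\frac{gg^T}{|g^Td|}+I-\frac{dd^T}{\|d\|^2} \tag{26}$$

is positive definite, $Bd=-g$, and $\|B\|\le1+\|g\|^2/|g^Td|$. Thus any feasible descent step is the exact solution of (2) for a suitable matrix.

**Lemma 8.** *Let $f(u,v)=\psi(u)$, where $\psi$ is even and convex, with a locally Lipschitz derivative. Let $u_k$ decrease strictly to zero, and put*

$$a_k=\psi'(u_k),\qquad h_k=u_k-u_{k+1},\qquad r_k=(1+k)^{-\beta}a_k^\gamma.$$

*Suppose that $0<a_k\le1$, $a_{k+1}\ge a_k/2$, $h_k\le r_k/2$ and $\sum r_k=\infty$. Then Algorithm 1 has a bounded, nonconvergent run with exact subproblem solutions and positive definite matrices satisfying $\|B_k\|\le1+a_k/h_k$.*

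**Proof.** Set $v_0=0$ and $v_{k+1}=v_k\pm r_k/2$. Move upward until $v_k\ge\frac12$, then downward until $v_k\le-\frac12$, and repeat. Since $r_k\le1$ and $\sum r_k=\infty$, the sequence stays in $[-1,1]$ and does not converge.

Take $x_k=(u_k,v_k)$ and $d_k=x_{k+1}-x_k$, and define $B_k$ by (26). Since $p_k\le k$, we have $\|d_k\|\le r_k\le\Delta_k$, so $d_k$ solves (2). By convexity,

$$f_k-f(x_k+d_k)\ge a_{k+1}h_k\ge\tfrac12a_kh_k=-\tfrac12g_k^Td_k=-m_k(d_k). \tag{27}$$

Thus (4) holds with $\alpha=1$, and Step 4 takes the full step. □

**Theorem 4 (Sharpness).** *In each of the following cases, Algorithm 1 has a bounded, nonconvergent run on a convex function of two variables, with exact subproblem solutions and positive definite matrices.*

*(i) $\beta\le1$. Here $f=u^2/2$, and the matrices satisfy (9).*

*(ii) $\beta+\gamma\le1$. Here $f$ has the KL property, and the matrices are bounded.*

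*(iii) $\theta\in(\frac12,1)$ and (23) fails. Here $f=|u|^\ell/\ell$ with $\ell=1/(1-\theta)$, which has exponent $\theta$, and the matrices are bounded.*

*In particular, if $\beta+\gamma<1$, convergence can fail on a polynomial with bounded matrices.*

**Proof.** Write $K=k+k_0$, where $k_0$ is a large constant. In each case below, $0<a_k\le1$ and $a_{k+1}\ge a_k/2$ once $k_0$ is large enough. We check the other hypotheses of Lemma 8.

(i) Take $u_k=a_k=1/\log K$. Then $h_k$ is comparable to $1/(K\log^2K)$, and $r_k\ge1/(K\log^\gamma K)$. Hence $h_k\le r_k/2$ and $\sum r_k=\infty$. Moreover, $\|B_k\|\le CK\log K$, which implies (9).

(ii) Take $a_k=1/(K\log^{1/\gamma}K)$ and $u_k=\sum_{j\ge k}a_j$. Let $\psi(0)=0$, and let $\psi'$ be the odd function that interpolates the points $(u_k,a_k)$ linearly and continues with slope one beyond $u_0$. Its slopes lie in $(0,1]$. At points with $u=0$, inequality (10) holds with $\varphi$ equal to the inverse of $\psi$ on $[0,\infty)$. At other points the gradient is nonzero, so the KL property is immediate.

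Here $h_k=a_k$ and $r_k\ge1/(K\log K)$. Since $1/\gamma>1$, the hypotheses hold, and $\|B_k\|\le2$.

(iii) Put $b=(\ell-1)/(\ell-2)=\theta/(2\theta-1)>1$, and take $u_k=K^{-1/(\ell-2)}$. Then $a_k=K^{-b}$, and $h_k$ is comparable to $a_k$. Failure of (23) means that $\beta+\gamma b\le1$, so $r_k\ge1/K$. The hypotheses hold, and the matrices are bounded. The identity $|\psi'|=(\ell\psi)^\theta$ gives the exponent.

If $\beta+\gamma<1$, case (iii) applies with every sufficiently large even integer $\ell$. □

Adding $\psi(\max\{|v|-2,0\})$ to $f$ makes the level sets bounded without changing these runs. If $N=0$, or if $\eta_k\ge\mu_1$ for all $k$, then (27) gives $\hat\rho_k\ge\mu_1$ throughout. In that situation neither the filter nor the line search is used, so for $\beta=0$ the examples are also runs of the method of [1].

**Remark 4.** Suppose that rules (c) and (d) are replaced by an unrestricted search satisfying (4) and (5), as in [1]. Then Theorem 2(ii) fails even for $f=u^2/2$ and $\beta=0$, for every $\gamma$.

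Take $N_k=\min\{k,2\}$ and $\eta_k=\eta\in(0,\mu_1)$. Start a cycle at $u=U$, with $0<|U|\le1$ and $F_k=f_k$. Choose $w$ with $w/U>0$ sufficiently small, and use (26) to produce three trial steps.

1. Move $u$ from $U$ to $w$, keeping $v$ fixed. The ratio is at least one, so the step is accepted.
2. Move $u$ from $w$ to $w/2$, keeping $v$ fixed. The ratio tends to $\eta$ as $w\to0$. For small $w$, the filter accepts the point and stores its gradient.
3. Propose moving $u$ from $w/2$ to $(1-\gamma_g/2)w/2$. The ratio again tends to $\eta$, and the filter rejects the point.

In the third step, choose $\alpha$ so that (4) is an equality; then (5) holds. As $w\to0$, the new value of $u$ tends to $-\sqrt\eta\,U$, and $\alpha$ is of order $|U/w|$. Give the trial step the $v$-component $\pm1/\alpha$. It is feasible for small $w$, because $\gamma<1$.

The line search then changes $v$ by $\pm1$, and the next cycle again starts with $F_k=f_k$. With alternating signs, the iterates are bounded and do not converge. All the matrices have norm at most $1+2/\gamma_g$.

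## 5. Conclusions

For bounded runs with $\eta_{\max}<1$ and a line search that does not extrapolate, we have strengthened the convergence theory of [1] in three ways.

(1) With $\beta>1$, Powell's growth condition replaces boundedness of the matrices and gives $\lim\|g_k\|=0$. On KL functions, the whole sequence converges to one stationary point. Both conclusions apply to the CBFGS update without any hypothesis on the size or conditioning of its matrices.

(2) For bounded matrices, the radius parameters that guarantee convergence of the iterates are determined exactly. For the original radius and Łojasiewicz exponent $\theta$, the condition is $\gamma>2-1/\theta$.

(3) For the CBFGS method with $\beta>1$ and exact subproblem solutions, a cluster point with a positive definite, locally Lipschitz Hessian attracts the sequence superlinearly. Convergence of the iterates, inactivity of the constraint and the Dennis–Moré condition are proved rather than assumed.

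The examples in Section 4 use specially chosen matrices, so they do not decide whether the CBFGS update needs $\beta>1$. The case $\eta_{\max}=1$ is not covered, and the numerical performance of the counter has not been tested.
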